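# On valid inequalities for lot sizing with capacity acquisition: A general family with integrality gap at most 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** In lot sizing with capacity acquisition (CALS), one capacity level is chosen together with a production plan for $n$ periods of positive demand. Guo and Zhang gave two groups of valid inequalities for CALS, one under a condition on the demands and one under a cardinality restriction. We derive a single closed-form family that needs neither restriction, implies both groups, and is polynomially separable. For nonnegative costs, the linear relaxation strengthened by this family has integrality gap at most $3/2$, whereas the earlier inequalities can leave a gap above $\sqrt n/3$. More precisely, for $1<\rho\le 3/2$, every point of the strengthened relaxation can be rounded to a plan with $\rho$ times its capacity and at most $\rho/(2\rho-2)$ times its operating cost. This trade-off cannot be improved, even for points of the convex hull. We also give sufficient facet conditions for a subfamily and extend the bound $3/2$ to a two-stage stochastic model.

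**Keywords:** capacitated lot sizing; capacity acquisition; valid inequalities; separation; facet conditions; integrality gap

**Mathematics Subject Classification:** 90C11, 90B30

## 1. Introduction

Capacity and setups are substitutes. A firm with a large facility can meet its demand in a few production runs, while a firm with a small one must set up often. The single-echelon lot-sizing problem with capacity acquisition (CALS) asks for the cheapest balance between the two. Its natural linear relaxation captures this balance poorly, because the production available over an interval is the product of two decisions: the capacity and the number of setups.

Much is known when the capacity is given. Barany et al. [1] describe the uncapacitated polyhedron by the $(\ell,S)$ inequalities. For constant capacity, Florian and Klein [2] and van Hoesel and Wagelmans [3] give polynomial algorithms, and Pochet and Wolsey [4] give valid inequalities and a linear program of size $O(n^3)$. A second line of work measures the worst-case strength of valid inequalities. For example, Levi et al. [5] and Carnes and Shmoys [6] use flow-cover inequalities to obtain factor 2 for the multi-item problem with uniform capacities and for the single-item problem, respectively. In all of these models the capacities are data.

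Fewer studies treat the capacity as a variable. Atamtürk and Hochbaum [7] show that $O(n^3)$ capacity levels suffice, so CALS is solvable in polynomial time. Combining their result with [4] leads to an exact disjunctive formulation, but one with $O(n^6)$ auxiliary variables. Li and Meissner [8] develop a heuristic for convex acquisition costs. The closest work to ours is that of Guo and Zhang [9], who derive two groups of $(\ell,S,A,B)$ inequalities in the original variables, with separation algorithms and facet conditions. Their first group requires a condition on the demands when $|S|\ge2$, and their second requires $|A\cup B|\le2$. The effect of these inequalities on the optimality gap is assessed computationally.

In this paper, we replace both groups by one unrestricted family (Theorem 1). Our main result (Theorem 5) is that, for nonnegative costs, this family brings the integrality gap down to at most $3/2$. In contrast, the inequalities of [1] and [9] together can leave a gap above $\sqrt n/3$. We know of no earlier explicit family in the original variables of CALS with a bounded gap.

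Several tools come from earlier work. Weights defined by successive differences follow Edmonds [10]. The way our inequalities with $\alpha=0$ trade capacity against setups is modeled on the bilinear covering inequalities of Tawarmalani et al. [11]. The rounding procedure adapts the primal-dual scheme with reverse deletion used by Levi et al. [12] and Carnes and Shmoys [6].

Section 2 states the model. Section 3 presents the inequalities, their separation, and facet conditions. Section 4 analyzes their worst-case strength, Section 5 treats uncertain demand, and Section 6 lists open questions.

## 2. Problem description and mathematical model

Write $[i,j]=\{i,\dots,j\}$, $N=[1,n]$, $z^+=\max\{z,0\}$, and $x(Z)=\sum_{t\in Z}x_t$. Period $t$ has demand $d_t>0$, and $d_{k\ell}=\sum_{t=k}^{\ell}d_t$, which is zero for $k>\ell$. The variables are the capacity $C$, production $x_t$, inventory $s_t$, and setups $y_t$. All costs $a,p_t,h_t,f_t$ are nonnegative. With the *operating cost*
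$$V(x,s,y)=\sum_{t\in N}(p_tx_t+h_ts_t+f_ty_t),$$
CALS is the problem
$$\min\quad aC+V(x,s,y)\tag{2.1}$$
$$\text{s.t.}\quad s_{t-1}+x_t=d_t+s_t,\quad s_t\ge0\quad (t\in N),\qquad s_0=s_n=0,\tag{2.2}$$
$$0\le x_t\le C,\quad x_t\le d_{tn}y_t,\quad y_t\in\{0,1\}\quad (t\in N).\tag{2.3}$$
Let $X$ be its feasible set, whose elements we call *plans*. The *linear relaxation* allows $0\le y_t\le1$. (Constraint (2.3) of [9] is printed with $d_{1t}$. We use $d_{tn}$, as the facet proofs and the numerical example there do.)

The inequalities of [9, Theorems 1 and 4] are as follows, where $\ell\in[2,n]$. In the first group, $S,A,B$ partition $[2,\ell]$, and $d_{1\ell}\ge d_{2n}/2$ is required if $|S|\ge2$:
$$C+x(A)+\sum_{t\in B}d_{t\ell}y_t+d_{1\ell}\,y(S)\ge d_{1\ell}+x(S).\tag{2.4}$$
In the second group, $S,A,B$ are disjoint subsets of $[2,\ell]$ with $|A\cup B|\le2$, and $\kappa=\ell-1-|A\cup B|$:
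$$\kappa\sum_{t\in S}(C-x_t)+x(A)+\sum_{t\in B}d_{t\ell}y_t\ge d_{1\ell}\sum_{t\in S}(1-y_t).\tag{2.5}$$

## 3. Valid inequalities for CALS

Given $\ell$ and disjoint sets $A,B$, we write $u_t=x_t$ for $t\in A$ and $u_t=d_{t\ell}y_t$ for $t\in B$. For $S\neq\emptyset$, let $U=\sum_{t\ge\min S}d_t$. For $S=\emptyset$, the value of $U$ is irrelevant and we set $U=1$.

**Theorem 1.** *Let $1\le k\le\ell\le n$ and $D=d_{k\ell}$. Let $S,A,B$ partition $[k,\ell]$, let $t_1,\dots,t_r$ be any ordering of $A\cup B$, and let $\alpha,b\ge0$. Define*
$$\phi(i)=\max_{j\in[0,|S|]}\Big\{\alpha j+(i+j)(1-bj)^+-\frac DU\,j\,(bj-1)^+\Big\},\qquad w_i=\phi(i)-\phi(i-1).$$
*Then the inequality*
$$s_{k-1}+\phi(0)\,C+\sum_{i=1}^r w_i\,u_{t_i}+\sum_{t\in S}(bD\,y_t-\alpha x_t)\ge D\tag{3.1}$$
*is valid for $X$.*

The inequality has an operational reading. Each setup in $S$ is credited with the share $b$ of the demand $D$, and production in $S$ is debited at rate $\alpha$. The number $\phi(i)$ is a coefficient of $C$ that suffices when $i$ periods outside $S$ run at full capacity, whatever the number $j$ of setups in $S$. The weights $w_i$ spread this requirement over the individual periods.

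*Proof.* The function $\phi$ is a maximum of affine functions of $i$ with slopes in $[0,1]$. Hence $0\le w_1\le\dots\le w_r\le1$. The term $j=0$ gives $\phi(0)\ge0$.

Fix a plan, and let $j=y(S)$ and $\lambda=(1-bj)^+$. Write the $j$th term in the definition of $\phi(i)$ as $\mu+\lambda i$. Note that $x(S)\le jC$. We consider two cases.

1. Suppose that $bj\le1$, so that $\mu=(\alpha+\lambda)j$. Put $z_t=\min\{x_t,d_{t\ell}\}$ for $t\in[k,\ell]$. Then $0\le z_t\le C$, and $z_t\le u_t$ on $A\cup B$. Moreover,
$$s_{k-1}+z([k,\ell])\ge D.\tag{3.2}$$
Indeed, if $z_t=x_t$ throughout, this follows from (2.2). Otherwise, let $t$ be the first period with $z_t<x_t$. Then $s_{k-1}+z([k,t-1])\ge d_{k(t-1)}$ and $z_t=d_{t\ell}$.

   Next, we claim that
$$\phi(0)C+\sum_iw_iz_{t_i}\ge\mu C+\lambda\sum_iz_{t_i}.$$
It suffices to check the vertices of the box $[0,C]^r$. At a vertex with $e$ coordinates equal to $C$, the left side is at least $\phi(e)C\ge(\mu+\lambda e)C$, because the weights are nondecreasing. This proves the claim.

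   The left side of (3.1) is therefore at least
$$s_{k-1}+\alpha\,(jC-x(S))+\lambda\,(jC+z(A\cup B))+bjD.$$
Since $jC\ge x(S)\ge z(S)$ and $\lambda\le1$, inequality (3.2) bounds this below by $\lambda D+bjD=D$.

2. Suppose that $bj>1$, so that $\mu=j\big(\alpha-(bj-1)D/U\big)$. By (2.2), $x(S)\le U$. Since $\phi(0)\ge\max\{0,\mu\}$ and $C\ge x(S)/j$,
$$\phi(0)C\ge\frac{\mu\,x(S)}{j}\ge\alpha x(S)-(bj-1)D.$$
Thus $\phi(0)C+bjD-\alpha x(S)\ge D$, and the other terms of (3.1) are nonnegative. $\square$

**Remark.** If $S=\emptyset$, then $\phi(i)=i$ and (3.1) is an $(\ell,S)$ inequality of [1]. Together with $x_1\le C$, this case implies (2.4) for $S=\emptyset$. Two other choices of parameters remove the restrictions in (2.4) and (2.5).

**Corollary 2.** *Let $\ell\in[2,n]$ and $D=d_{1\ell}$. Let $S,A,B$ be disjoint subsets of $[2,\ell]$ with $m=|S|\ge1$, and let $t_1,\dots,t_r$ be an ordering of $A\cup B$.*

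*(a) If the three sets partition $[2,\ell]$, then (2.4) is valid for all demands once the coefficient of $C$ is replaced by*
$$\Gamma=\max_{j\in[1,m]}\,j\big(1-(j-1)D/U\big).$$
*We have $\Gamma=1$ if $m=1$ or $D\ge U/2$.*

*(b) For every $r$, with $\kappa=\ell-1-r$ and $\omega_i=\min\{m,\lceil i/2\rceil\}$, the following inequality is valid:*
$$\kappa\sum_{t\in S}(C-x_t)+\sum_{i=1}^r\omega_i\,u_{t_i}\ge D\sum_{t\in S}(1-y_t).\tag{3.3}$$

*Proof.* (a) Take $k=1$ and $\alpha=b=1$. Add period 1 to $A$ and place it first. Then $\phi(i)=\max\{i,\Gamma\}$ with $\Gamma\ge1$. So $\phi(0)=\Gamma$, period 1 has weight zero, and all other weights are at most one. If $D\ge U/2$, the $j$th term of $\Gamma$ is at most $j(3-j)/2\le1$.

(b) Let $F=[1,\ell]\setminus(S\cup A\cup B)$ and $q=|F|=\kappa-m+1$. Add $F$ to $A$ and place it first. Take $k=1$, $b=1/m$, and $\alpha=\kappa/m$. Substituting $j=m-e$ gives
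$$m\,\phi(q+i)=\kappa m+g(i),\qquad g(i)=\max_{e\in[0,m]}e\,(i+1-e).$$
For $i\le0$ we have $g(i)=0$, so $\phi(0)=\kappa$ and the periods in $F$ have weight zero. For $i\ge1$, the value $e=\omega_i$ attains both $g(i)$ and $g(i-1)$, so $g(i)-g(i-1)=\omega_i$. Multiplying (3.1) by $m$ gives (3.3). $\square$

Since $U\le d_{2n}$, part (a) contains (2.4). Part (b) contains (2.5), because the weights $1,1,2,2,3,3,\dots$ begin with two ones.

**Example.** Let $\mathbf d=(1,1,1,3,3,3)$, $\ell=6$, $S=\{2,3\}$, $A=\{4,5,6\}$, and $B=\emptyset$. With the natural ordering, (3.3) reads
$$4C+x_4+x_5+2x_6+12(y_2+y_3)\ge24+2(x_2+x_3).\tag{3.4}$$
The plan with $C=3$, $x=(3,0,0,3,3,3)$, and $y_2=y_3=0$ satisfies (3.4) with equality. The coefficient of $x_6$ therefore cannot be lowered to 1, and the restriction in (2.5) cannot simply be dropped.

**Proposition 3.** *For rational demands and a rational point $(\bar C,\bar x,\bar s,\bar y)$ of the linear relaxation, one can find a violated inequality (3.1), or show that none exists, in polynomial time.*

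*Proof.* Enumerate $k$, $\ell$, $|S|$, and $\min S$. This determines $\phi$ as a function of $(i,\alpha,b)$.

First fix $(\alpha,b)$. Since $w_i\ge0$, a period outside $S$ should be placed in $A$ or $B$ according to the smaller of $\bar x_t$ and $d_{t\ell}\bar y_t$. Minimizing the left side of (3.1) is then an assignment problem. The periods are assigned to $r$ weighted positions and $|S|$ identical positions, with $\min S$ assigned in advance and earlier periods barred from $S$.

Now cut the quadrant $\alpha,b\ge0$ along the lines $b=1/j$, $j\in[1,|S|]$. In each strip, all terms defining $\phi$ are affine in $(\alpha,b)$. Cut each strip along the $O(n^3)$ lines where two distinct terms with the same $i$ agree. This gives polynomially many pointed, possibly unbounded polygons, on each of which the coefficients of (3.1) are affine.

For a fixed assignment, a violation occurs in such a polygon exactly when it occurs at a vertex or the left side decreases along an unbounded edge. Minimizing the value at a vertex, or the slope along an edge, is an assignment problem. If the slope is negative, a point far enough along the edge gives a violated inequality. $\square$

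We next give facet conditions for (3.3), using the notation of Corollary 2(b) and its proof. Call a nonempty set $K\subseteq[1,\ell]$ *level* if
$$d_{1t}\le|K\cap[1,t]|\,\frac{D}{|K|}\quad(t\le\ell),\qquad d_{(\ell+1)t}\le(t-\ell)\,\frac D{|K|}\quad(t>\ell).$$
In this case there is a plan with $C=D/|K|$ that produces $C$ in each period of $K$ and has no other setup in $[1,\ell]$.

**Proposition 4.** *Inequality (3.3) with $B=\emptyset$ and $r\ge1$ is facet-defining for $\operatorname{conv}(X)$ if*

*(i) $d_{1t}<|(S\cup\{1\})\cap[1,t]|\;d_{1n}/(m+1)$ for all $t\in[1,n-1]$;*

*(ii) $F\cup(S\setminus\{t\})$ and $F\cup(S\setminus\{t\})\cup\{t_1\}$ are level for all $t\in S$; and*

*(iii) for each $i\in[2,r]$, the set $F\cup(S\setminus J)\cup\{t_1,\dots,t_i\}$ is level for some $J\subseteq S$ with $|J|=\omega_i$.*

*Proof.* Eliminate $s$, $x_1$, and $y_1=1$. The face defined by (3.3) is proper, because $C$ can be increased. Suppose that
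$$\pi C+\sum_{t\ge2}(\xi_tx_t+\eta_ty_t)=\pi_0$$
holds on this face. We show that this equation is a multiple of the equality form of (3.3).

Consider the plan with setups in $S\cup\{1\}$, each producing $C=d_{1n}/(m+1)$. It lies on the face, and by (i) it has $s_t>0$ for $1\le t<n$. For small $\epsilon>0$, the following changes stay on the face.

- Adding a setup in $t\notin S\cup\{1\}$. Hence $\eta_t=0$ for these periods.
- Adding a setup in $t\notin S\cup A\cup\{1\}$ and moving $\epsilon$ units from period 1 to $t$. Hence $\xi_t=0$ for these periods.
- Raising $C$ and each $x_t$, $t\in S$, by $\epsilon$, and lowering $x_1$ by $m\epsilon$. Hence $\pi=-\xi(S)$.

The plan itself now gives $\pi_0=\eta(S)$, so the equation becomes
$$-\sum_{t\in S}\xi_t(C-x_t)+\sum_{t\in A}\xi_tx_t=\sum_{t\in S}\eta_t(1-y_t).$$

A level set $F\cup(S\setminus J)\cup\{t_1,\dots,t_i\}$ with $|J|=e$ has $\kappa+i+1-e$ elements. Its plan lies on the face when $e(i+1-e)=g(i)$, which holds for all sets in (ii) and (iii). For $t\in S$, the two sets in (ii) give
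$$-\xi_t=\kappa\eta_t/D,\qquad -\xi_t+\xi_{t_1}=(\kappa+1)\eta_t/D.$$
Thus $\eta_t=D\xi_{t_1}$ and $-\xi_t=\kappa\xi_{t_1}$. The sets in (iii) then give $\xi_{t_1}+\dots+\xi_{t_i}=g(i)\xi_{t_1}$, that is, $\xi_{t_i}=\omega_i\xi_{t_1}$. $\square$

**Example.** Inequality (3.4) is facet-defining. The plan $x=(4,4,4,0,0,0)$ verifies (i), and the sets $\{1,2\}$, $\{1,3\}$, $\{1,2,4\}$, $\{1,3,4\}$, $\{1,2,4,5\}$, and $\{1,4,5,6\}$ are level. If $\ell=n$ and $d_{1(n-1)}<d_{1n}/n$, then (i) holds and every set containing period 1 is level. In that case, every choice of nonempty $S$ and $A$ with $B=\emptyset$, in every ordering, gives a facet.

## 4. Worst-case strength of the inequalities

Let $P$ be the set of points of the linear relaxation that satisfy all inequalities (3.1) with $\alpha=0$. For $\rho>1$, define
$$\sigma(\rho)=\max\Big\{\frac{\rho}{2\rho-2},\ \frac{2\rho}{2\rho-1}\Big\}.$$
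The first term is the larger one for $\rho\le3/2$, and $\sigma(3/2)=3/2$.

### 4.1. A guarantee of 3/2

**Theorem 5.** *Let the costs be nonnegative, let $\rho>1$, and let $(\bar C,\bar x,\bar s,\bar y)\in P$. There is a plan $(\rho\bar C,x,s,y)\in X$ with*
$$V(x,s,y)\le\sigma(\rho)\,V(\bar x,\bar s,\bar y).$$
*In particular, the optimal value of CALS is at most $3/2$ times the minimum of (2.1) over $P$. Moreover, given any point of the linear relaxation, $O(n^3)$ arithmetic operations suffice to find either such a plan or a violated inequality (3.1) with $\alpha=0$.*

The proof uses two lemmas. For an integer $q\ge0$ and numbers $\beta,D>0$, put
$$\gamma=\max_{j\in[0,n]}(q+j)(1-j\beta/D).$$

**Lemma 6.** *Let $F,G$ be disjoint subsets of $[k,\ell]$, let $q=|F|$ and $D=d_{k\ell}$, and let $\beta>0$. On the linear relaxation, a single inequality (3.1) with $\alpha=0$ implies*
$$s_{k-1}+x\big([k,\ell]\setminus(F\cup G)\big)+\sum_{t\in G}\min\{d_{t\ell},\beta\}\,y_t\ge D-\gamma C.\tag{4.1}$$

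*Proof.* Take $b=\beta/D$, $S=\{t\in G:d_{t\ell}>\beta\}$, $B=G\setminus S$, and $A=[k,\ell]\setminus G$, with $F$ first in the ordering. Then
$$\phi(0)C+\sum_{i\le q}w_ix_{t_i}\le\phi(q)C\le\gamma C.$$
The last step holds because the terms of $\phi(q)$ with $bj>1$ are negative, while $\gamma\ge0$. The remaining weights are at most one. $\square$

**Lemma 7.** *Let $c>0$ and $D>qc$. Set*
$$\beta=c/2,\quad M=D\quad\text{if }q=0;\qquad \beta=\min\{c,D/2\},\quad M=D-qc+\beta\quad\text{if }q\ge1.$$
*Then $M\le\sigma(\rho)\,(D-\gamma c/\rho)$ for all $\rho>1$.*

*Proof.* We first show that
$$M\le D,\qquad \gamma c\le D,\qquad M+\gamma c\le\tfrac32D.\tag{4.2}$$

1. If $q=0$, then $\gamma\le\max_{z\in\mathbb R}z\big(1-zc/(2D)\big)=D/(2c)$, which gives (4.2).
2. If $q\ge1$ and $D\le2c$, then $q=1$, $\beta=D/2$, $\gamma=1$, and $M=\frac32D-c$. Again (4.2) holds.
3. If $q\ge1$ and $D>2c$, then $\beta=c$ and $M=D-(q-1)c\le D$. Put $\delta=D/c>\max\{2,q\}$. Only integers $j\le\delta$ matter in $\gamma$. For these, $(q+j)(1-j/\delta)\le(\delta^2-j^2)/\delta\le\delta$, so $\gamma c\le D$. Furthermore,
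$$\delta^2-2(1+j)(\delta-j)=(\delta-j-1)^2+j^2-1\ge0,$$
where the case $j=0$ uses $\delta>2$. Hence $(1+j)(1-j/\delta)\le\delta/2$. It follows that $\gamma\le q-1+\delta/2$, which gives the last inequality in (4.2).

Let $v=\gamma c/D\in[0,1]$. By (4.2),
$$\frac{M}{D-\gamma c/\rho}\le\frac{\min\{1,\frac32-v\}}{1-v/\rho}.$$
The right side increases on the real interval $0\le v\le\frac12$ and is monotone on $\frac12\le v\le1$. Its values at $v=\frac12$ and $v=1$ are the two terms of $\sigma(\rho)$. $\square$

We now prove the theorem. The idea is to write both operating costs as integrals over a price $\theta$, and to compare the integrands through one inequality (4.1) at each price.

*Proof of Theorem 5.* Let $c=\rho\bar C$. For $Z\subseteq N$, define
$$R(Z)=\min_{j\in[0,n]}\big\{c\,|Z\cap[1,j]|+d_{(j+1)n}\big\}.$$
This is the largest demand that the periods of $Z$ can serve with capacity $c$. The function $R$ is nondecreasing, and $R(\emptyset)=0$. It is submodular: if $i\le j$ attain $R(Z)$ and $R(Z')$, use $i$ for $Z\cup Z'$ and $j$ for $Z\cap Z'$. Also $R(N)=d_{1n}$, because $cj\ge\bar x([1,j])\ge d_{1j}$, and $R(Z)\le d_{kn}$ whenever $Z\subseteq[k,n]$.

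*Step 1: Costs as integrals.* Let $H_t=\sum_{i=t}^{n-1}h_i$. For $\theta\ge0$, put
$$k(\theta)=\min\{t:H_t\le\theta\},\qquad E(\theta)=\{t:p_t+H_t\le\theta\}\subseteq[k(\theta),n].$$
We omit the argument $\theta$ when it is clear. For $t\ge2$, we have $k(\theta)=t$ on an interval of length $h_{t-1}$. For each $t$, we have $t\in[k,n]\setminus E$ on an interval of length $p_t$. Thus every point of the linear relaxation satisfies
$$\sum_t(p_tx_t+h_ts_t)=\int_0^\infty\big(s_{k-1}+x([k,n]\setminus E)\big)\,d\theta=\int_0^\infty\big(d_{kn}-x(E)\big)\,d\theta,\tag{4.3}$$
where the second equality uses (2.2).

*Step 2: Paying for setups.* Increase $\theta$ from zero. Each period $t$ accumulates payments at a rate $\nu_t(\theta)\ge0$. Let $F(\theta)$ be the set of periods in $E(\theta)$ whose payments have reached $f_t$. Record the order in which periods enter $F$, breaking ties arbitrarily. The rates are defined as follows.

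- If $R(F)=d_{kn}$, then $\theta$ is *idle* and all rates are zero.
- Otherwise $\theta$ is *active*. Let $\ell$ be the smallest index attaining $R(F)$. Then $\ell\ge k$. With $D=d_{k\ell}$ and $q=|F\cap[k,\ell]|$, we have
$$d_{kn}-R(F)=D-qc>0.$$
Take $\beta$ and $M$ from Lemma 7, and let $G=(E\setminus F)\cap[k,\ell]$. Set $\nu_t=\min\{d_{t\ell},\beta\}$ for $t\in G$, and $\nu_t=0$ otherwise.

The rates change only when $k$, $E$, or $F$ changes, which happens at most $3n$ times. For large $\theta$ we have $k=1$ and $E=N$. If such a $\theta$ is active, then $G\ne\emptyset$, since otherwise $q=\ell$ and $d_{1\ell}>\ell c$. So another period enters $F$ after a finite increase of $\theta$. The process therefore ends with a set $F^*$ satisfying $R(F^*)=d_{1n}$. Every period receives at most $f_t$ in total, and every period in $F^*$ receives exactly $f_t$.

Use (4.3), and apply Lemma 6 to $F\cap[k,\ell]$ and $G$ at each active $\theta$. This gives
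$$V(\bar x,\bar s,\bar y)\ge\int_0^\infty\Big(\bar s_{k-1}+\bar x([k,n]\setminus E)+\sum_t\nu_t\bar y_t\Big)d\theta\ge\int_{\text{active}}(D-\gamma\bar C)\,d\theta.\tag{4.4}$$

*Step 3: Deleting setups.* The set $T=F^*$ satisfies
$$R\big(T\cap E(\theta)\big)=R\big((T\cap E(\theta))\cup F(\theta)\big)\quad\text{for all }\theta\ge0.\tag{4.5}$$
Examine the periods of $F^*$ in reverse order of entry, and delete a period from $T$ whenever (4.5) remains true. From now on, $T$ denotes the final set.

Fix $\theta$ and let $Q=(T\cap E)\setminus F$. We claim that
$$R\big((F\cup Q)\setminus\{t\}\big)<R(F\cup Q)\quad\text{for every }t\in Q.\tag{4.6}$$
Let $T'$ be the current set when $t$ was examined. It contains $T$ and all periods that entered before $t$. In particular it contains $F$, since $t\notin F$. Because $t$ was kept, there is a price $\theta'$ such that $Z=T'\cap E(\theta')$ satisfies
$$R(Z\setminus\{t\})<R\big((Z\setminus\{t\})\cup F(\theta')\big)\le R(Z).$$
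The second inequality is (4.5) for $T'$ combined with monotonicity.

If $t\notin F(\theta')$, then all of $F(\theta')$ entered before $t$. In that case $F(\theta')\subseteq Z\setminus\{t\}$, which contradicts the strict inequality. Hence $t\in F(\theta')$, so $\theta'>\theta$ and $F\cup Q\subseteq Z$. Now (4.6) follows from $R(Z\setminus\{t\})<R(Z)$ and submodularity.

*Step 4: The plan.* Let $y$ be the incidence vector of $T$. Order $T$ by nondecreasing $p_t+H_t$. For $t\in T$, let $x_t$ be the increase in $R$ when $t$ is added to its predecessors, and let $x_t=0$ outside $T$. By submodularity, $x(Z)\le R(Z)$ for all $Z$, as in the greedy algorithm of [10]. By construction, $x(E(\theta))=R(T\cap E(\theta))$.

Taking $\theta$ large in (4.5) gives $x(N)=d_{1n}$. Moreover, $x_t\le R(\{t\})\le c$ and $x([t,n])\le d_{tn}$. Hence $(c,x,s,y)\in X$, where $s$ is determined by (2.2).

Put $\Delta=R(F\cup Q)-R(F)\ge0$. By (4.5), $x(E)=R(F)+\Delta$. Every period of $T$ with a positive rate lies in $Q$. So (4.3) gives
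$$V(x,s,y)=\int_0^\infty\big(d_{kn}-R(F)-\Delta+\nu(Q)\big)\,d\theta.\tag{4.7}$$

*Step 5: Comparing the integrands.* At an idle price, the integrand of (4.7) is zero. At an active price, it equals $D-qc-\Delta+\nu(Q)$, and we show that this is at most $M$. The case $Q=\emptyset$ is immediate, so let $t=\max Q$. Define
$$\psi(j)=c\,|F\cap[1,j]|+d_{(j+1)n}-R(F)\ge0.$$
Then
$$R\big((F\cup Q)\setminus\{t\}\big)-R(F)=\min_j\big\{\psi(j)+c\,|(Q\setminus\{t\})\cap[1,j]|\big\}.$$
If some $j<t$ attained this minimum, adding $t$ would not increase $R$, contrary to (4.6). So the minimum is attained at some $j\ge t$, and therefore
$$\Delta\ge(|Q|-1)\,c.$$
There are three cases.

1. If $q\ge1$, then $\beta\le c$ and $\nu(Q)\le|Q|\beta\le\Delta+\beta$. The integrand is at most $D-qc+\beta=M$.
2. If $q=0$ and $|Q|\ge2$, then $\nu(Q)\le|Q|c/2\le\Delta$. The integrand is at most $D=M$.
3. If $q=0$ and $Q=\{t\}$, it suffices to show that $\nu_t\le\Delta$, and we may assume $t\le\ell$. Since $F\cap[1,\ell]=\emptyset$, we have $\psi(j)=d_{(j+1)\ell}\ge d_{t\ell}$ for $j<t$. Hence $\Delta\ge\min\{c,d_{t\ell}\}\ge\nu_t$.

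Combining (4.7), Lemma 7, and (4.4), we obtain
$$V(x,s,y)\le\int_{\text{active}}M\,d\theta\le\sigma(\rho)\int_{\text{active}}(D-\gamma\bar C)\,d\theta\le\sigma(\rho)\,V(\bar x,\bar s,\bar y).$$
For $\rho=3/2$, both terms of (2.1) grow by a factor of at most $3/2$.

Finally, Step 2 has $O(n)$ phases. Each takes $O(n)$ operations, including the check of its inequality (4.1). If a check fails, Lemma 6 supplies a violated inequality (3.1). These checks are the only use of membership in $P$. Each of the at most $n$ deletion tests needs $O(n)$ evaluations of $R$, at $O(n)$ operations each. The total is $O(n^3)$. $\square$

### 4.2. Sharpness and comparison with earlier inequalities

No additional valid inequalities can improve the trade-off in Theorem 5 for $\rho\le3/2$.

**Proposition 8.** *For $1<\rho\le3/2$, the factor $\sigma(\rho)$ in Theorem 5 cannot be lowered, even if $P$ is replaced by $\operatorname{conv}(X)$.*

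*Proof.* Let $n=2$, $\mathbf d=(1,1)$, and $V=y_2$. Take the plan with $C=1$ and $y_2=1$ with weight $\lambda$, and the plan with $C=2$ and $y_2=0$ with weight $1-\lambda$. The resulting point has capacity $2-\lambda$ and operating cost $\lambda$. If $\lambda>(2\rho-2)/\rho$, then $\rho(2-\lambda)<2$, so every plan with capacity $\rho(2-\lambda)$ has $V=1$. The ratio $1/\lambda$ can be made arbitrarily close to $\rho/(2\rho-2)$. $\square$

The earlier inequalities admit no constant guarantee.

**Proposition 9.** *For every $n\ge4$, there is an instance in which the linear relaxation, strengthened by all $(\ell,S)$ inequalities and both groups (2.4) and (2.5), has integrality gap greater than $\sqrt n/3$.*

*Proof.* Let $d_t=1$ for $t<n$ and $d_n=n^2-n+1$, so that $d_{1n}=n^2$. Take the objective $C/n+y(N)$. A plan with $j$ setups has $C\ge n^2/j$, so it costs at least $n/j+j\ge2\sqrt n$.

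Consider the point with $C=3n$, $x_t=n$ for all $t$, $y_1=1$, and $y_t=2/n$ for $t\ge2$. It costs less than 6. It belongs to the linear relaxation, because $d_{tn}y_t\ge n$. We check the three families.

- The $(\ell,S)$ inequalities amount to $\sum_{t\le\ell}\min\{x_t,d_{t\ell}y_t\}\ge d_{1\ell}$. For $\ell<n$, the first term suffices. For $\ell=n$, every term equals $n$.
- In (2.4) with $\ell<n$, the demand condition forces $|S|\le1$, so $C\ge d_{1\ell}+x(S)$. For $\ell=n$, each of $C$, $x_t$, $d_{tn}y_t$, and $d_{1n}y_t-x_t$ is at least $n$, and (2.4) follows.
- Inequality (2.5) is trivial for $S=\emptyset$, and otherwise holds if $2n\kappa\ge d_{1\ell}(1-2/n)$. For $\ell<n$, this follows from $\kappa\ge1$. For $\ell=n$, it follows from $\kappa\ge n-3$ and $n\ge4$. $\square$

## 5. Extension to two-stage stochastic programming

Consider the two-stage model of [9, Section 5.1]. The capacity is chosen first. One of finitely many scenarios is then revealed, each with its own positive demands and nonnegative operating costs, and a plan is chosen for that scenario. The objective is the capacity cost plus the expected operating cost. Inequalities (3.1) are valid in each scenario.

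**Corollary 10.** *With the inequalities (3.1) for $\alpha=0$ added in every scenario, the linear relaxation of the two-stage model has integrality gap at most $3/2$, for any number of scenarios.*

*Proof.* Apply Theorem 5 with $\rho=3/2$ to each scenario of an optimal fractional solution. All resulting plans have the same capacity $\frac32\bar C$, so together they are feasible. The capacity cost and each operating cost grow by a factor of at most $3/2$. $\square$

## 6. Concluding remarks

We derived one polynomially separable family of valid inequalities that implies both groups of Guo and Zhang and removes their restrictions. For nonnegative costs, it reduces the worst-case integrality gap from at least order $\sqrt n$ to at most $3/2$.

Some questions remain. Proposition 8 shows that $3/2$ is the best common factor when the capacity is rounded to that multiple of its fractional value. It does not determine the exact worst-case integrality gap of $P$, which may be smaller. We have not tested the inequalities computationally. A complete description of $\operatorname{conv}(X)$ in the original variables also remains open. Since the face $C=d_1$ is a constant-capacity lot-sizing polytope on periods $2,\dots,n$, such a description would include one for that polytope.
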